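# Strategyproof Conference Peer Review on Connected Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhao, Shi, Zhang and Shah showed that conference review can be strategyproof and group unanimous if the conflict graph splits into two suitably balanced parts with no edges between them. We obtain both guarantees without such a split. Suppose each reviewer conflicts with at most a fraction $a$ of the papers, and each paper with at most a fraction $b$ of the reviewers. For large conferences $a+b<1$ suffices, with no spare reviewing capacity, and the constant 1 is optimal. For bounded-degree conflict graphs, a bounded number of spare reviewers lets us also place all but boundedly many papers in one component of the review graph, and the rest in a second. Two components are optimal whenever every reviewer has a conflict: we prove the conjecture of Xu et al. that no connected review graph admits a group unanimous, weakly strategyproof rule. Finally, we determine exactly which connected review graphs admit a strategyproof and pairwise unanimous rule for a given conflict graph.

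## 1. Introduction

Conference reviewers are often authors too. A reviewer may therefore help her own submission by the way she ranks its competitors, even though she never reviews it herself.

Xu et al. (2018) model this problem with a bipartite *conflict graph* between reviewers and papers. The organizers choose an assignment, and a rule that merges the reviewers' partial rankings into one ranking. *Strategyproofness* asks that nobody can move a paper with which she has a conflict. *Group unanimity* asks that the output respect any division into better and worse papers on which the reviewers agree.

Their main result (their Theorem 4.1) achieves both properties when the conflict graph falls into two mutually disconnected parts, each with enough reviewers for the papers of the other. This hypothesis fails for every connected conflict graph, even a cycle. Their review graph also has two large parts that are never compared, and they conjecture that it cannot be made connected.

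We replace the partition by a hierarchy in which each reviewer needs to be free of conflicts only in the subtree below her. The resulting algorithm contains theirs as a special case. Our main theorem gives degree conditions under which a hierarchy exists, however the conflict graph is connected. The first condition allows linear degrees, up to the threshold at which conflict-free assignments can cease to exist. The second concerns sparse conflicts, and gives a review graph that is connected on all papers except the conflicts of a single reviewer.

We then show that these results are tight. In particular, we prove the conjecture, even for randomized rules and even if only first place is protected from manipulation. The same argument yields an exact characterization for pairwise unanimity on connected review graphs.

## 2. Related Work

Partitioning as a route to strategyproofness goes back to Alon et al. (2011) and Holzman and Moulin (2013). Kahng et al. (2018) use several parts to produce rankings. The closest successor to Xu et al. is Dhull et al. (2022), who study the loss in reviewer expertise caused by two or more parts. Their guarantees concern one-to-one authorship. For general authorship they give a heuristic that keeps each component of the conflict graph together. Trees of graders appear in de Alfaro et al. (2016), for the different purpose of rewarding accurate grading.

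On the negative side, Xu et al. prove their conjecture for a chain of three reviewers. They also rule out pairwise unanimity with weak strategyproofness when everyone ranks everything. For complete rankings and one-to-one authorship, Cembrano, Fischer and Klimm (2023) prove a similar impossibility. They also show that, with at least five agents, a strategyproof rule can return any ranking submitted by all agents. Group unanimity lies between these two requirements, and our result places it on the impossible side.

Our impossibility proof takes a signed sum over profiles, as Cembrano et al. (2022) do with ordered partitions in approval voting. Our sum is inspired by approximate agreement (Dolev et al., 1986) and chromatic subdivisions (Herlihy and Shavit, 1999), but uses no result from those works.

For dense conflicts we need to tile a bipartite graph with complete bipartite graphs. When the tiles have equal sides, Czygrinow and DeBiasio (2013), extending Zhao (2009), prove a sharper result than our lemma. We need unequal sides and give a direct proof. It borrows their device of passing vertices between tiles, and the idea of Komlós (2000) of enlarging a tiling while shrinking its tiles.

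## 3. Problem Setting

There are $m$ reviewers and a set $\mathcal P$ of $n\ge2$ papers. Reviewer $r$ has a set $C(r)\subseteq\mathcal P$ of conflicts. Put
$$\Delta=\max_r|C(r)|,\qquad d=\min_r|C(r)|,\qquad D=\max_p|\{r:p\in C(r)\}|.$$

An *assignment*, or review graph, gives reviewer $r$ a set $P_r\subseteq\mathcal P$. For positive integers $\lambda,\mu$, it is *valid* if every paper has at least $\lambda$ reviewers, and every reviewer has $|P_r|\le\mu$ and $P_r\cap C(r)=\emptyset$. Validity requires $m\mu\ge n\lambda$.

Let $H$ be the graph on $\mathcal P$ in which two papers are adjacent if they share a reviewer. Connectivity and components of an assignment refer to $H$. If the bipartite reviewer–paper graph is connected, then so is $H$.

A *profile* consists of a strict ranking of $P_r$ from each reviewer $r$. A *rule* maps profiles to strict rankings of $\mathcal P$.

### 3.1 Strategyproofness

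A paper is *protected from* $r$ if changing only the report of $r$ never changes its position. A rule is **strategyproof (SP)** if, for every $r$, all papers in $C(r)$ are protected from $r$. It is **weakly strategyproof (WSP)** if, for every $r$, some paper is protected from $r$.

### 3.2 Efficiency (unanimity)

A set $S\subseteq\mathcal P$ is a *unanimous cut* of a profile if every reviewer ranks her papers in $S$ above her other papers. A rule is **group unanimous (GU)** if it puts $x$ above $y$ whenever $xy$ is an edge of $H$ and some unanimous cut contains $x$ but not $y$.

A rule is **pairwise unanimous (PU)** if it puts $x$ above $y$ whenever $xy$ is an edge of $H$ and all reviewers of both papers prefer $x$. PU implies GU. All four properties are those of Xu et al.

## 4. Positive Theoretical Results and Algorithm

### 4.1 The Nest-and-Rank Algorithm

Consider a rooted tree whose leaves are the papers, and let $L(z)$ be the set of papers below node $z$. Give each non-root node $y$ a *delegate* in $L(y)$. Some reviewers are *seated*, each at one internal node. This structure is a **hierarchy** for an assignment if:

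- **(H1)** A reviewer seated at $z$ has no conflict in $L(z)$, and reviews only delegates of children of $z$.
- **(H2)** If an unseated reviewer has at least two papers, some seated reviewer reviews all of them.

We use the Contract-and-Sort procedure of Xu et al. It draws an arc $x\to y$ whenever some report ranks $x$ above $y$, and lists the strongly connected components in topological order. Any method may be used within a component.

> **Algorithm Nest-and-Rank.** Rank $L(z)$ for every node $z$, from the leaves upward.
>
> 1. At a leaf, return its paper.
> 2. If nobody is seated at $z$, interleave the children's rankings in a pattern fixed in advance.
> 3. Otherwise, order the children's delegates by Contract-and-Sort, using only the reports of reviewers seated at $z$. Concatenate the children's rankings in that order.
>
> Output the ranking at the root.

**Theorem 1.** *For any assignment with a hierarchy, Nest-and-Rank is SP and GU. If at most one reviewer is seated at each node, it is also PU.*

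The algorithm of Xu et al. is the case of a root with nobody seated and two children, each a parent of leaves only. So Theorem 1 contains their guarantee. Our main theorem supplies hierarchies where their hypothesis fails.

**Theorem 2 (main theorem).** *In each of the following cases there is a valid assignment with a hierarchy, and hence a review process that is SP and GU.*

**(a)** *For some $\varepsilon\in(0,1)$,*
$$m\mu\ge n\lambda,\qquad \frac{\Delta}{n}+\frac{D}{m}\le1-\varepsilon,\qquad n\ge n_0(\varepsilon,\lambda,\mu).$$

**(b)** *There is at least one conflict, $\lambda,\mu\ge2$, and $k=2\Delta+\mu D$ satisfies*
$$n\ge(k+1)\max\{\Delta,\mu\},\qquad m\ge\frac{\lambda n}{\mu}+(\lambda+1)(k+1).$$
*In this case the assignment can be found in polynomial time. It has one component of $n-d$ papers and, if $d>0$, one further component.*

**Remark (sharpness).** The constant 1 in (a) cannot be raised. Take $n=2\mu N$ and $m=2\lambda N$, and let $\lambda N$ reviewers conflict with the same $\mu N+1$ papers. Then $\Delta/n+D/m=1+1/n$. These papers need more than the $\lambda\mu N$ reviews that the other reviewers can supply, so no valid assignment exists.

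**Remark (why nesting helps).** No partition, into any number of parts, can give (b). Suppose $d\ge1$ and reviewers are barred from every component in which they have a conflict. A component that omits $j$ papers then has at most $jD$ eligible reviewers, which forces $j\ge\lambda n/(\lambda+\mu D)$. For bounded degrees this is linear in $n$. In (b) only $d$ papers are omitted, which is one paper if some reviewer has exactly one conflict.

## 5. Negative Theoretical Results

The table summarizes the results. Theorems 3 and 5 do not assume that the assignment is valid.

| Requirements | Review graph | Possible? | Reference |
|---|---|---|---|
| GU, SP | Chosen freely | Yes, up to the degree threshold | Theorem 2(a) |
| GU, SP | At most two components | Yes, for sparse conflicts | Theorem 2(b) |
| GU, WSP | Connected | No | Theorem 3 |
| PU, SP | Connected | Exactly characterized | Theorem 5 |

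### 5.1 Group Unanimity on a Connected Review Graph

The next theorem proves the conjecture in Section 6.2 of Xu et al. It implies their Proposition 6.4 and Theorem 6.5.

**Theorem 3.** *No connected assignment admits a rule that is GU and WSP. More generally, consider a randomized rule on a connected assignment whose output always meets the GU constraints. Then there is a reviewer who, for every paper $p$, can at some profile change the probability that $p$ is ranked first.*

If every reviewer has a conflict, SP implies WSP. Combining Theorems 2(b) and 3 gives the following.

**Corollary 4.** *Under the hypotheses of Theorem 2(b), the least number of components of a valid assignment admitting an SP and GU rule is one if some reviewer has no conflict, and two otherwise.*

### 5.2 An Exact Characterization for Connected Review Graphs

A *block* of $H$ is the vertex set of a bridge or of a maximal 2-connected subgraph. A *cluster* is a set $K$ of at least two papers such that $H[K]$ is connected and $K$ contains every block that meets it in at least two papers. Reviewer $r$ *unlocks* $K$ if $P_r$ is a block contained in $K$ and $C(r)\cap K=\emptyset$.

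**Theorem 5.** *For any conflict graph and any connected assignment, the following are equivalent, and can be tested in polynomial time.*

1. *Some rule is SP and PU.*
2. *Every cluster is unlocked by some reviewer.*
3. *There is a hierarchy with at most one reviewer seated at each node.*

*If every review set with at least two papers is a block, they are also equivalent to the existence of an SP and GU rule.*

Thus, on a connected assignment, Nest-and-Rank achieves SP and PU whenever any rule does.

## 6. Proofs

### 6.1 Proof of Theorem 1

*Strategyproofness.* Let $y$ be the child of $z$ with $p\in L(y)$. The position of $p$ at $z$ is determined by its position at $y$ and the reports of the reviewers seated at $z$. This is clear in step 2. In step 3, the position increases by the total number of papers below the children placed before $y$.

By induction, the final position of $p$ depends only on reviewers seated at ancestors of $p$. By (H1), none of them conflicts with $p$.

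*Unanimity.* Let $S$ be a unanimous cut, and let $xy$ be an edge of $H$ with $x\in S$ and $y\notin S$. By (H2), a reviewer seated at some node $z$ reviews both papers. So they are delegates of children of $z$, and the digraph built at $z$ has the arc $x\to y$.

No arc of this digraph enters $S$. Hence $x$ and $y$ lie in different strongly connected components, and $x$ is placed first. All later steps preserve their order.

Now suppose that each node seats at most one reviewer, and that all common reviewers of adjacent papers $x,y$ prefer $x$. At a node seating one of these reviewers, the digraph is acyclic and contains $x\to y$. Again $x$ is placed first. ∎

### 6.2 Proof of Theorem 2(a)

In a bipartite graph of reviewers and papers, an *$s$-tile* is a complete bipartite subgraph with $\lambda s$ reviewers and $\mu s$ papers. An *$s$-tiling* is a family of vertex-disjoint $s$-tiles.

We use this standard consequence of the theorem of Kővári, Sós and Turán (1954).

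> **(KST)** For every $\xi>0$ and integer $j$, a bipartite graph of edge density at least $\xi$ with both sides sufficiently large contains $K_{j,j}$.

**Lemma 6.** *Fix $\lambda,\mu$ and $\varepsilon\in(0,1)$, and let $N$ be sufficiently large. Consider a bipartite graph with a set $X$ of $\lambda N$ reviewers and a set $Y$ of $\mu N$ papers. Suppose every reviewer has at least $\alpha|Y|$ neighbors, every paper has at least $\beta|X|$ neighbors, and $\alpha+\beta\ge1+\varepsilon$. Then some 1-tiling covers all vertices.*

We first deduce the theorem. Choose $m_0=\lceil\lambda n/\mu\rceil\le m$ reviewers uniformly at random. By Hoeffding's inequality for sampling without replacement, a given paper conflicts with more than a fraction $D/m+\varepsilon/4$ of them with probability at most $e^{-m_0\varepsilon^2/8}$. For large $n$, a union bound gives a choice for which this happens to no paper. Leave the other reviewers idle.

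Join a chosen reviewer to a paper when they have no conflict. This graph has density at least $\varepsilon$. Write $n=(N+1)\mu+\rho$ with $0\le\rho<\mu$. By (KST), we can remove a complete bipartite subgraph with $\mu+\rho$ papers and $\lambda+\lceil\lambda\rho/\mu\rceil$ reviewers. There remain $\lambda N$ reviewers and $\mu N$ papers. For large $n$, Lemma 6 applies to them with $\varepsilon/2$ in place of $\varepsilon$.

We now have disjoint conflict-free groups covering all papers. A group with $v$ papers has $w\ge\lambda$ reviewers, where $\mu w\ge\lambda v$. List $\lambda$ consecutive copies of each of its papers and deal the list cyclically to its reviewers. Each paper gets $\lambda$ distinct reviewers, and each reviewer gets at most $\lceil\lambda v/w\rceil\le\mu$ papers.

For each group, create a node with its papers as children and seat its reviewers there. Attach these nodes to a root where nobody is seated. This is a hierarchy. ∎

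#### 6.2.1 Proof of Lemma 6

**Step 1: for every fixed $s$, an $s$-tiling covers almost everything.** A tiling covers the same fraction of $X$ as of $Y$. For each $N$, take the minimum, over graphs satisfying the hypotheses, of the largest fraction covered by an $s$-tiling. Let $c(s)$ be the lower limit of this quantity as $N\to\infty$, and put $c^*=\inf_s c(s)$. We show that $c^*=1$.

Fix $s$ and $\delta\in(0,1)$. Put $\theta=1/\lceil8/(\varepsilon\delta)\rceil$ and $s'=hs/\theta$, where $h$ is a sufficiently large integer independent of $N$. Take a maximum $s'$-tiling. If it covers a fraction at least $1-\delta$, split it into $s$-tiles.

Otherwise, the uncovered sets $X'$ and $Y'$ each make up at least a fraction $\delta$ of their side. They span no $s'$-tile, so for large $N$ the density between them is at most $\varepsilon/12$.

For a tile $T$, let $a_T$ be the density between $X'$ and $T\cap Y$, and let $b_T$ be the density between $Y'$ and $T\cap X$. The degree conditions give
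$$\frac{s'}N\sum_Ta_T\ge\alpha-\frac\varepsilon{12},\qquad \frac{s'}N\sum_Tb_T\ge\beta-\frac\varepsilon{12}.$$
There are at most $N/s'$ tiles, and $\min\{a_T,b_T\}\ge a_T+b_T-1$. Therefore
$$\frac{s'}N\sum_T\min\{a_T,b_T\}\ge\frac{5\varepsilon}6.$$
It follows that at least $\varepsilon N/(3s')$ tiles have $a_T,b_T\ge\varepsilon/2$.

For each such $T$, greedily extract $h$ $s$-tiles between $X'$ and $T\cap Y$, and $h$ more between $Y'$ and $T\cap X$, keeping all extracted tiles disjoint. The whole process uses at most a fraction $\theta/\delta\le\varepsilon/8$ of each of $X'$ and $Y'$. It uses at most a fraction $\theta\le\varepsilon/8$ of each side of any $T$. So the relevant densities among unused vertices stay at least $\varepsilon/4$, and (KST) permits every extraction when $h$ and $N$ are large.

What remains of each such $T$ is an $(s'-hs)$-tile. Split these remainders, and the untouched tiles, into $s$-tiles. The covered fraction has grown by at least
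$$\frac{\varepsilon N}{3s'}\cdot\frac{hs}{N}=\frac{\varepsilon\theta}3.$$
Thus $c(s)\ge\min\{1-\delta,\ c^*+\varepsilon\theta/3\}$. Since $\theta$ does not depend on $s$, taking the infimum gives $c^*\ge1-\delta$. As $\delta$ was arbitrary, $c^*=1$.

**Step 2: absorbing the rest.** Now set
$$s=\left\lceil\frac{8(\lambda+\mu)}\varepsilon\right\rceil,\qquad \delta=\frac{\varepsilon}{8(\lambda+\mu+1)s}.$$
Take an $s$-tiling that misses at most a fraction $\delta$. Say that a tile *accepts* a vertex if the vertex has at least $\lambda\mu$ neighbors in it.

Let $v$ be an uncovered vertex and $T^*$ a tile. A *relay* from $v$ to $T^*$ is a tile that accepts $v$ and contains a vertex $v'$, on the same side as $v$, that $T^*$ accepts. We claim that there are at least $\varepsilon N/(2s)$ relays.

By symmetry, let $v$ be a paper. At most $\delta\lambda N$ of its neighbors are uncovered, and at most $\lambda\mu N/s$ lie in tiles that do not accept it. So at least $(\beta-\delta-\mu/s)N/s$ tiles accept $v$.

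Counting the edges at the reviewers of $T^*$ shows that $T^*$ accepts at least $(\alpha-\mu/s)\mu N$ papers. So at least $(\alpha-\delta-\mu/s)N/s$ tiles contain such a paper. The two families of tiles have at least
$$(\varepsilon-2\delta-2\mu/s)\frac Ns\ge\frac{\varepsilon N}{2s}$$
members in common, which proves the claim.

Divide the uncovered vertices into at most $\delta N$ batches, each of $\lambda$ reviewers and $\mu$ papers. For each batch choose a target tile, and a relay to that target from each vertex of the batch. At most $(\lambda+\mu+1)\delta N=\varepsilon N/(8s)$ tiles are needed, so all chosen tiles can be distinct. Move each $v$ into its relay, and move the corresponding $v'$ into the target.

A modified relay splits into 1-tiles. Form one from $v$, some of its neighbors and other vertices of the relay; an $(s-1)$-tile remains.

A target has gained $\mu$ papers and $\lambda$ reviewers, each with at least $\lambda\mu$ neighbors among its original vertices. Choose disjoint sets of $\lambda$ such neighbors for each new paper and $\mu$ for each new reviewer. Complete each of these stars to a 1-tile with unused original vertices. This uses $\lambda(\lambda+\mu-1)$ original reviewers and $\mu(\lambda+\mu-1)$ original papers. An $(s-\lambda-\mu+1)$-tile remains, and it too splits into 1-tiles. ∎

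### 6.3 Proof of Theorem 2(b)

*Grouping the papers.* Choose distinct *link reviewers* $\ell_1,\dots,\ell_{k-1}$ with $|C(\ell_1)|=d$. List the papers of $C(\ell_1)$, then the unlisted papers of $C(\ell_2)$, and so on, and finally all remaining papers.

Let $V_0=C(\ell_1)$. Cut the rest of the list into consecutive segments $V_1,\dots,V_k$ whose sizes differ by at most one. Each segment has at least $\Delta$ papers, and every group, including $V_0$, has at most $\lceil n/k\rceil$. Since $C(\ell_j)$ lies within the first $d+(j-1)\Delta$ entries,
$$C(\ell_j)\cap(V_j\cup\dots\cup V_k)=\emptyset.\tag{1}$$

*Choosing reviewers.* From the other $m'=m-k+1$ reviewers we seek disjoint sets $R_0,\dots,R_k$. The set $R_j$ should have $w_j=\lambda\lceil|V_j|/\mu\rceil$ members, all *eligible* for $V_j$, meaning without a conflict there. The hypotheses give
$$\sum_jw_j\le\frac{\lambda n}\mu+\lambda(k+1)\le m',\qquad w_j\le\lambda\left\lceil\frac n{k\mu}\right\rceil\le\frac{2m'}k,\qquad |V_j|\le\frac{\mu w_j}\lambda\le\frac{\mu m'}k.$$

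We check Hall's condition for a nonempty set $J$ of groups. If $|J|>\Delta$, all $m'$ reviewers are eligible for some group in $J$. If $|J|\le\Delta$, any one group in $J$ already has at least
$$m'-\frac{D\mu m'}k=\frac{2\Delta m'}k\ge\sum_{j\in J}w_j$$
eligible reviewers. So the sets $R_j$ exist, and a bipartite matching algorithm finds them.

*Assigning within a group.* Number the papers of a nonempty group $1,\dots,v$, and use its reviewers in $\lambda$ rounds of $\lceil v/\mu\rceil$ each. In the first round, cut the list $1,\dots,v$ into runs of length $\mu$, the last possibly shorter, and give each reviewer one run. In the other rounds do the same with the list $2,\dots,v,1$.

Papers $i$ and $i+1$ share a reviewer in the first round unless $\mu\mid i$, and in the second unless $\mu\mid i-1$. Since $\mu\ge2$, the group is connected.

*Linking the groups.* Pick $p_j\in V_j$ for $1\le j\le k$, and assign $\{p_j,p_{j+1}\}$ to $\ell_j$. By (1), the assignment is valid. Its components are $V_1\cup\dots\cup V_k$ and, if nonempty, $V_0$.

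Let $y_j$ be a node whose children are the papers of $V_j$, and seat $R_j$ there. Put $z_k=y_k$. For $j=k-1,\dots,1$, let $z_j$ have children $y_j$ and $z_{j+1}$, with delegates $p_j$ and $p_{j+1}$, and seat $\ell_j$ at $z_j$. Condition (H1) holds there by (1).

If $d=0$, the root is $z_1$. Otherwise add a root with children $y_0$ and $z_1$, and seat nobody there. All unseated reviewers are idle, so this is a hierarchy. ∎

### 6.4 Proof of Theorem 3

Let $\Gamma$ be a strongly connected digraph on a finite set $K$ with $|K|\ge2$. A *score table* is a family $x=(x^q)_{q\in K}$ of vectors in $\mathbb R^K$. Call $p$ *beaten* in $x$ if there are an arc $u\to p$ and a set $S\subseteq K$, with $u\in S$ and $p\notin S$, such that
$$x^q_a>x^q_b\qquad\text{for all }q\in K,\ a\in S,\ b\in K\setminus S.$$

**Lemma 7.** *There are no real functions $(g_p)_{p\in K}$ on score tables such that*

1. *$\sum_pg_p(x)=1$ for every $x$;*
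2. *$g_p(x)$ does not depend on $x^p$;*
3. *$g_p(x)=0$ whenever $p$ is beaten in $x$.*

Suppose the theorem fails. Then each reviewer $r$ has a paper $c(r)$ whose probability of being first she cannot change. Take $K=\mathcal P$, and let $\Gamma$ be $H$ with each edge directed both ways.

Given $x$, let $r$ rank $P_r$ by decreasing score in $x^{c(r)}$, breaking ties by a fixed order. Let $g_p(x)$ be the probability that $p$ is first at this profile.

Property 1 is immediate. Changing $x^p$ changes only the reports of reviewers with $c(r)=p$, and making these changes one at a time proves property 2. If $p$ is beaten, the witnessing set $S$ is a unanimous cut, so GU puts $u$ above $p$. This gives property 3 and contradicts Lemma 7. ∎

#### 6.4.1 Proof of Lemma 7

Suppose such functions exist. Put $\kappa=|K|$, and let $\Sigma$ be the simplex of probability vectors on $K$, with the maximum norm.

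**Step 1: passing to the simplex.** Define $F:\Sigma\to\mathbb R^K$ by
$$F_p(t)=\max_{q\in K}\,2^{-\operatorname{dist}(q,p)}\,t_q,$$
where $\operatorname{dist}$ is directed distance in $\Gamma$. Each $F_p$ is 1-Lipschitz and is at least $\gamma=2^{-\kappa}/\kappa$.

Suppose $t_p=0$. The maximum defining $F_p(t)$ is then attained at some $q\ne p$. Let $u$ precede $p$ on a shortest path from $q$. Then
$$F_u(t)\ge2F_p(t)\ge F_p(t)+\gamma.$$
So the sorted coordinates of $F(t)$ have a gap of at least $\gamma/\kappa$ between $F_p(t)$ and $F_u(t)$. Let $S$ be the set of coordinates above this gap, and put $\eta=\gamma/(3\kappa)$. For every $t'$ within $\eta$ of $t$, the vector $F(t')$ still scores all of $S$ above all of $K\setminus S$.

For $\tau=(t^q)_{q\in K}\in\Sigma^K$, define $h_p(\tau)=g_p\big((F(t^q))_{q\in K}\big)$. These functions sum to 1, and $h_p$ does not depend on $t^p$. Moreover:

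> **(∗)** If the points $t^q$ with $q\ne p$ all have $p$-th coordinate zero and are pairwise within $\eta$, then $h_p(\tau)=0$.

Indeed, replacing $t^p$ by one of these points does not change $h_p$. After the replacement, $p$ is beaten.

**Step 2: averaging operators.** For a pair $e=\{p,q\}\subseteq K$, define three *moves* on $\Sigma^K$. The move $M_p$ replaces $t^p$ by the midpoint $(t^p+t^q)/2$, the move $M_q$ replaces $t^q$ by it, and $M_{pq}$ replaces both. For a real function $h$ on $\Sigma^K$, set
$$A_eh=h\circ M_p+h\circ M_q-h\circ M_{pq}.$$
The operator $A_e$ is linear and fixes constants.

Suppose $h$ does not depend on $t^p$. If $e=\{p,q\}$, then $h\circ M_p=h$ and $h\circ M_q=h\circ M_{pq}$, so $A_eh=h$. If $p\notin e$, then $A_eh$ still does not depend on $t^p$.

A *round* is a list of all $E=\binom\kappa2$ pairs. Choose $J$ with $(1-2^{-E-1})^J\le\eta$. Let $e_1,\dots,e_{JE}$ consist of $J$ rounds, and put $A=A_{e_1}\cdots A_{e_{JE}}$. By the preceding paragraph, every factor whose pair contains $p$ may be deleted when computing $Ah_p$.

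Let $\tau_0$ be the tuple in which $t^q$ is the unit vector at $q$. Then $(Ah_p)(\tau_0)$ is a finite signed sum of values $h_p(\tau)$. Each such $\tau$ is obtained from $\tau_0$ by making one move for each listed pair that avoids $p$, in order.

**Step 3: every term vanishes.** Fix such a sequence of moves. The points $t^q$ with $q\ne p$ start with $p$-th coordinate zero and are averaged only with one another. So that coordinate stays zero.

We claim that each round multiplies their diameter by at most $1-2^{-E-1}$. Fix a coordinate. If their values in it coincide at the start of the round, they stay equal. Otherwise rescale so that the least value is 0 and the greatest is 1. All values then remain in $[0,1]$.

Take two of the points. Just after the move for their pair, their values differ by at most $1/2$. Hence both are at least $1/4$, or both are at most $3/4$. A later move leaves each value at least half as far from either endpoint of $[0,1]$ as it was, and at most $E-1$ moves remain in the round. So at the end of the round the two values differ by at most $1-2^{-E-1}$. This proves the claim.

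The initial diameter is at most 1, so after $J$ rounds (∗) applies. Thus $(Ah_p)(\tau_0)=0$ for every $p$, and
$$1=(A1)(\tau_0)=\sum_{p\in K}(Ah_p)(\tau_0)=0,$$
a contradiction. ∎

### 6.5 Proof of Theorem 5

A review set with at least two papers is a clique of $H$, so it lies in a unique block. The implication **3 ⇒ 1** is part of Theorem 1.

**2 ⇒ 3.** We recurse on clusters, starting with $K=\mathcal P$. Let $r$ unlock $K$, and put $B=P_r$. Since $B$ is a block, deleting its edges splits $H[K]$ into $|B|$ components, each containing exactly one paper of $B$. Every other block in $K$ lies within one component. Hence each component is a cluster or a single paper.

Create a node for $K$ and seat $r$ there. Its children are these components, with the papers of $B$ as delegates. Recurse on the children that are clusters.

Condition (H1) holds because $r$ unlocks $K$. Each block is used exactly once, so nobody is seated twice and (H2) holds. Run on an arbitrary connected assignment, this recursion either builds a hierarchy or finds a cluster that nobody unlocks. This gives the polynomial-time test.

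**1 ⇒ 2.** Theorem 6.2 of Xu et al. states that if a PU rule exists, then the papers of every cycle of $H$ lie in a single review set. Any two vertices of a 2-connected graph lie on a cycle, so every block is a clique.

Suppose nobody unlocks the cluster $K$. In each block contained in $K$, fix a directed cycle through all its papers, using two opposite arcs for a block of size two. The union $\Gamma$ of these cycles is strongly connected on $K$. Given a score table $x$, form a profile as follows, breaking ties by a fixed order.

- If $P_r$ is a block in $K$, then $r$ has a conflict in $K$; fix one, $c(r)$. She ranks by decreasing score in $x^{c(r)}$.
- If $|P_r|\ge2$ and $P_r$ is a proper subset of a block in $K$, that block's cycle induces disjoint directed paths on $P_r$. She submits a fixed ranking that puts the tail of each such arc above its head.
- Any other reviewer has at most one paper in $K$. She ranks by increasing distance from $K$ in $H$.

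For each $j\ge1$, the papers at distance less than $j$ from $K$ form a unanimous cut. Every paper at distance $j$ has a neighbor in this cut. Therefore the paper ranked first lies in $K$.

For $p\in K$, let $g_p(x)$ be 1 if $p$ is first and 0 otherwise. These functions sum to 1. By SP, $g_p$ does not depend on $x^p$. If $p$ is beaten through the arc $u\to p$, every common reviewer of $u$ and $p$ is of the first or second kind and prefers $u$. So PU gives $g_p(x)=0$. This contradicts Lemma 7.

**Group unanimity.** Suppose every review set with at least two papers is a block. Then all blocks are cliques, and there are no reviewers of the second kind. A set $S$ witnessing that $p$ is beaten is now a unanimous cut of the whole profile. So the preceding argument needs only GU, and an SP and GU rule implies condition 2. Conversely, the rule in condition 1 is GU. ∎

## 7. Discussion

Strategyproofness and group unanimity do not require a disconnected conflict graph. When every reviewer has a conflict they do require a disconnected review graph, but for sparse conflicts it is enough to detach the conflicts of one reviewer.

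Our guarantees are axiomatic. Theorem 2(a) uses groups of bounded size and a very large $n_0$. In Theorem 2(b), one comparison can move a whole group. We therefore claim no counterpart of the average-case accuracy bound in Proposition 4.2 of Xu et al. Two questions remain open:

- For $d\ge2$, can the large component in Theorem 2(b) always have $n-1$ papers?
- Is there a characterization like Theorem 5 for group unanimity on arbitrary assignments?
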